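# Pseudomonotone Equilibrium Problems with Compact Degeneracy in Hilbert Spaces: Logarithmic Query Complexity, and Its Failure under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable equilibrium problems in a separable Hilbert space whose bifunction is continuous, convex in its second variable, of Lipschitz type and pseudomonotone. We also assume strong pseudomonotonicity up to a compact operator. This last condition holds for all finite-dimensional problems and for Lipschitz Hammerstein operators with compact kernel operator, and it implies no error bound. We construct a method that knows none of the constants, reaches residual $\varepsilon$ after $O(\log(1/\varepsilon))$ queries, and converges strongly to the minimum-norm solution. A query returns one function $f(x,\cdot)$, which for a variational inequality is one operator value. Only queries are counted, and one auxiliary subproblem is nonconvex. We then show that this rate is impossible if pseudomonotonicity is replaced by the Minty condition. Every deterministic method can then be held to residuals of at least $\exp(-O(\sqrt{n\log n}))$ after $n$ queries, even without constraints and with a compact operator of rank one.

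**Keywords:** equilibrium problem; pseudomonotone bifunction; Minty condition; linear convergence; query complexity; minimum-norm solution

**MSC:** 47J25; 65K15; 65Y20; 90C33

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real, separable, infinite-dimensional Hilbert space $H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [1,2] reads

$$\text{find } u\in C \text{ such that } f(u,y)\ge 0\quad \forall y\in C. \tag{EP}$$

Its solution set $Ep(f,C)$ is assumed to be nonempty. Accuracy is measured by the usual residual

$$r(u)=\|u-\hat u\|,\qquad \hat u=\arg\min_{w\in C}\{f(u,w)+\tfrac12\|u-w\|^2\}.$$

Tran et al. [3] carried the extragradient method of Korpelevich [4] over to (EP):

$$y_n=\arg\min_{w\in C}\{\chi f(u_n,w)+\tfrac12\|u_n-w\|^2\},\qquad u_{n+1}=\arg\min_{w\in C}\{\chi f(y_n,w)+\tfrac12\|u_n-w\|^2\}. \tag{1}$$

Hieu et al. [5] removed the need to know the Lipschitz-type constants. Khanpanuk et al. [6] added a Mann-type step, to obtain strong convergence to the minimum-norm solution, and an inertial term, to gain speed. They supported the gain by experiments on a Nash–Cournot model and a Hammerstein operator, but their theorem gives no rate. In these convergence proofs, pseudomonotonicity enters through the *Minty condition*

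$$f(y,u)\le 0\quad \forall y\in C,\ u\in Ep(f,C). \tag{M}$$

This raises two questions. How fast can a method with the properties sought in [6] be? And is pseudomonotonicity worth more than (M)?

Linear rates are known under strong pseudomonotonicity [5,7] and under error bounds [8]. In finite dimension, cutting-plane methods need neither assumption: see [9] for monotone problems, and Anagnostides et al. [10] and Soleymani et al. [11] for Minty problems. In infinite dimension some further hypothesis is necessary, even for monotone linear equations [12]. The two test problems of [6] suggest one, since the first is finite-dimensional and the second is a compact perturbation of the identity. We therefore assume strong pseudomonotonicity *up to a compact operator*, which is Condition (c4) below.

Under (c4), together with continuity, convexity and the Lipschitz-type condition, we answer both questions in terms of the number of queries.

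* If $f$ is pseudomonotone, $O(\log(1/\varepsilon))$ queries suffice, for an arbitrary set $C$ and without knowledge of any constant. The outputs converge strongly to the minimum-norm solution (Theorem 1). This order is optimal.
* If only (M) holds, deterministic methods need $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ queries (Theorem 2).

Thus the finite-dimensional linear rate of [10] extends to this class under pseudomonotonicity, but not under (M).

Splitting off finitely many coordinates is the classical Lyapunov–Schmidt idea. For convex problems with a low-dimensional block, Gladin et al. [13] nest a gradient method inside a cutting-plane method, which multiplies two logarithms. Fomin and Gasnikov [14] avoid accurate inner solves for convex–concave saddle-point problems. These works rely on convex structure, whereas pseudomonotonicity gives only the *signs* of values of $f$. Lemmas 8 and 9, which turn these signs into a quantitative estimate, are the main new step. The lower bound uses the resisting oracles and chains of Nemirovsky and Yudin [15]. Its nesting of one search inside another is similar in spirit to [16].

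## 2. Preliminaries

We impose the following conditions, for all $x,y,z\in C$.

**(c1)** $f$ is pseudomonotone [17]: $f(x,y)\ge0\Rightarrow f(y,x)\le0$.

**(c2)** $f$ is of Lipschitz type [18]: for some $c_1,c_2>0$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**(c3)** $f$ is norm continuous and $f(x,\cdot)$ is convex.

**(c4)** For some $\gamma>0$ and some compact linear operator $B$ on $H$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2+\|B(x-y)\|^2 .$$

For $B=0$, Condition (c4) is strong pseudomonotonicity. It follows from (c1) when $C$ is finite-dimensional. It also follows from the Gårding inequality

$$f(x,y)+f(y,x)\le-\gamma\|x-y\|^2+\|B(x-y)\|^2. \tag{2}$$

Under (c1) and (c3), $Ep(f,C)$ is closed and convex [17]. We denote its element of least norm by $u^*$.

A *query* at $x\in C$ returns the function $f(x,\cdot)$, so one iteration of (1) makes two queries. The set $C$ is known, and computations with functions already returned are free.

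**Lemma 1** ([1,19]).

(i) *Under (c3), if $Z\subset C$ is nonempty, compact and convex, then some $z\in Z$ satisfies $f(z,\cdot)\ge0$ on $Z$.*

(ii) *Let $L(y)$, $y\in S\subset H$, be weakly compact sets such that $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_i L(y_i)$ for all $y_1,\dots,y_k\in S$. Then $\bigcap_{y\in S} L(y)\neq\emptyset$.*

**Lemma 2** (shallow cuts; [20], Section 3.3). *Let $E\subset\mathbb R^N$, $N\ge2$, be an ellipsoid with centre $c$. If a convex set $G$ misses a point of $c+(E-c)/(4N)$, then $E\cap G$ lies in an ellipsoid of volume at most $e^{-1/(10N)}\operatorname{vol}E$.*

Replacing $E$ by this ellipsoid is called *cutting along $G$*.

**Lemma 3** (cf. [3]). *Let (c3) hold, let (c2) hold with $c_1=c_2=N$, and put $\chi=1/(4N)$. Let $S\subset C$ be nonempty, closed and convex. For $x\in H$, let $x'$ be its projection onto $S$, and set*

$$y=\arg\min_{w\in S}\{\chi f(x',w)+\tfrac12\|x-w\|^2\},\qquad z=\arg\min_{w\in S}\{\chi f(y,w)+\tfrac12\|x-w\|^2\}. \tag{3}$$

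*Then, for all $w\in S$,*

$$\|z-w\|^2+\tfrac12\|x-y\|^2+\tfrac12\|y-z\|^2\le\|x-w\|^2+2\chi f(y,w), \tag{4}$$

$$\chi f(y,w)\ge-\|x-z\|\,(\|w-y\|+\|x-y\|). \tag{5}$$

**Proof.** Strong convexity of the two subproblems gives

$$2\chi f(y,z)+\|x-z\|^2+\|z-w\|^2\le2\chi f(y,w)+\|x-w\|^2,$$
$$2\chi f(x',y)+\|x-y\|^2+\|y-z\|^2\le2\chi f(x',z)+\|x-z\|^2.$$

Add these, apply (c2) to $x',y,z$, and use $\|x'-y\|\le\|x-y\|$. This proves (4). Inequality (5) follows because $\|z-w\|^2-\|x-w\|^2\ge2\langle x-z,w-x\rangle$. □

We call (3) a *step on $S$* from $x$ to $z$, with *trial point* $y$.

**Lemma 4.** *Let (c2) and (c3) hold, let $u\in C$, and write $r=r(u)$.*

(i) *If $t\ge 0$ and $f(u,w)\ge-t(\|w-u\|+t)$ for all $w\in C$, then $r\le2t$.*

(ii) *For all $w\in C$, $f(\hat u,w)\ge-(1+c_1+c_2)\,r\max\{r,\|w-\hat u\|\}$.*

**Proof.** Optimality of $\hat u$ gives $f(u,w)-f(u,\hat u)\ge\langle u-\hat u,w-\hat u\rangle$. Taking $w=u$ yields $f(u,\hat u)\le-r^2$, which proves (i).

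Put $d=\|w-\hat u\|$. Optimality and (c2) give $f(\hat u,w)\ge-rd-c_1r^2-c_2d^2$, which proves (ii) for $d\le r$. Convexity of $f(\hat u,\cdot)$ extends it to $d>r>0$. For $r=0$, (ii) is the optimality condition itself. □

**Lemma 5.** *Let (c2)–(c4) hold. Every bounded sequence $\{u_j\}\subset C$ with $r(u_j)\to0$ has a subsequence that converges strongly to a solution.*

**Proof.** Let $w$ be the midpoint of $\hat u_i$ and $\hat u_j$. By convexity, $f(w,\hat u_i)\ge0$ or $f(w,\hat u_j)\ge0$. In either case, (c4) and Lemma 4(ii) give

$$\gamma\|\hat u_i-\hat u_j\|^2\le\|B(\hat u_i-\hat u_j)\|^2+o(1)\qquad(i,j\to\infty).$$

Since $B$ is compact, $\{\hat u_j\}$ has a Cauchy subsequence. Its limit solves (EP) by Lemma 4(ii) and continuity. Finally, $\|u_j-\hat u_j\|\to0$. □

## 3. Main Results

Fix an orthonormal basis $\{e_i\}$ of $H$. For an integer $N\ge2$, let $P=P_N$ be the orthogonal projection onto $W=\operatorname{span}\{e_1,\dots,e_N\}$, and put $Q=I-P$. With $[t]_+=\max\{t,0\}$, define

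$$K(y)=\big\{x\in C:\ f(y,x)\le-\big[\|x-y\|^2/N-N\|P(x-y)\|^2\big]_+\big\}.$$

We say that $N$ *passes the test on* $\Xi\subset C$ if the points of $\Xi$ satisfy (c2) with $c_1=c_2=N$, as well as the implication $f(x,y)\ge0\Rightarrow x\in K(y)$. We call $N$ *admissible* if the following hold on $C$:

* **(a1)** Condition (c2) holds with $c_1=c_2=N$;
* **(a2)** $f(x,y)>0$ implies $x\in K(y)$;
* **(a3)** $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iK(y_i)$ for all $y_1,\dots,y_k$;
* **(a4)** $\|u^*\|\le N$.

Let $N_f$ be the least integer such that

$$N_f\ge\max\{2,c_1,c_2,\|u^*\|,2/\gamma,2\|B\|^2\}\quad\text{and}\quad4\|B(I-P_{N_f})\|^2\le\gamma .$$

It exists because $B$ is compact. The method does not know it.

**Lemma 6.** *Let (c1)–(c4) hold. If $N$ passes the test on a dense subset of $C$ that is closed under rational convex combinations, then (a1)–(a3) hold. Every $N\ge N_f$ passes the test on $C$ and is admissible.*

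**Proof.** The relation $x\in K(y)$ is closed in $(x,y)$, so (a1) and (a2) follow by continuity. Let $x$ be a rational convex combination of points $y_i$ of the dense set. Then $0=f(x,x)\le\max_if(x,y_i)$, so $x\in\bigcup_i K(y_i)$. Passing to limits gives (a3).

For $N\ge N_f$ and $d\in H$, we have $\|Bd\|^2\le2\|B\|^2\|Pd\|^2+\frac\gamma2\|d\|^2$. Together with (c1) and (c4), this proves the second assertion. □

The method keeps an ellipsoid $E\subset W$ that contains $Pu^*$. It also keeps an affine map $m:W\to W^\perp$ that predicts $Qu^*$ from $Pu^*$ with error at most $D$. Each round either cuts $E$ or halves $D$, using a number of queries that does not depend on the accuracy.

We use the following terms.

* The *lift* of $q\in W$ is $\tilde m(q)=q+m(q)$.
* The *slab* at $p\in W$ is $S_p=\{x\in C:\|Px-p\|\le\rho\}$.
* A *run* consists of $40N^3$ consecutive steps (3) on one slab, with $\chi=1/(4N)$.
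* A *witness* for $q\in W$ is a point $w\in C$ such that
$$\|Pw-q\|\le\sigma,\qquad\|Qw-m(q)\|\le D,\qquad f(y,w)\le0\ \text{ for all $y$ queried in the current round}.$$

The set $G$ of points that have a witness is convex. Let $a_0,\dots,a_N\in W$ be unit vectors forming a regular simplex. Their sum is zero, and their convex hull contains the ball of radius $1/N$ about $0$.

---

**Algorithm 1** (one stage; input $N$ and $\varepsilon\in(0,1/2]$)

**STEP 0:** Put $\theta=2^{-N}$, $\sigma=\theta^6\varepsilon$, $m=0$, $D=N$ and $E=\{q\in W:\|q\|\le N+1\}$. Perform $\lceil20N^2\ln((N+1)/\sigma)\rceil$ rounds, and then go to STEP 5. In each round, write $E=\{c+A\xi:\xi\in W,\ \|\xi\|\le1\}$. The round consists of STEPS 1–3 if $D>\theta\varepsilon$, and of STEP 4 otherwise.

**STEP 1:** Put
$$\delta=\theta D,\quad\tau=\theta^2D,\quad\rho=\theta^4D,\quad p_i=c+\frac{Aa_i}{8N},\quad p_i'=c+\frac{Aa_i}{4N}.$$
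If one of the slabs at $c,p_0,\dots,p_N$ is empty, go to STEP 3. Otherwise, for each of these points $p$, make a run on $S_p$ from $\tilde m(p)$. Let $x_i$ be the end point of the run on $S_{p_i}$, and let $\bar y$ be the last trial point of the run on $S_c$.

**STEP 2:** If $S_c$ has no point at distance $\delta$ from $\bar y$, go to STEP 3. Otherwise choose $h$ with $\|h\|=\delta$, $\bar y+h\in S_c$ and
$$f(\bar y,\bar y+h)\le\kappa+\delta^2,\qquad\kappa=\inf\{f(\bar y,w):w\in S_c,\ \|w-\bar y\|=\delta\}.$$
Put $v=\tau h/\delta$. For each $i$, make two runs on $S_{p_i}$, from $x_i+v$ and from $x_i-v$. Let $Y_i$ be the set of their trial points.

**STEP 3:** If some $p_i'\notin G$, cut along $G$. Otherwise replace $m$ by the affine map $m^+$ with $m^+(p_i)=Qx_i$ for $0\le i\le N$, and halve $D$.

**STEP 4:** Make one step on $C$ from $\tilde m(c)$ and record its trial point. If $c\notin G$, cut along $G$. Otherwise cut along $\{q:\|\tilde m(q)\|<\|\tilde m(c)\|\}$.

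**STEP 5:** Among the recorded points $y$ with $r(y)\le\varepsilon$ and $\|y\|\le N+\varepsilon$, return one of least norm. If there is none, report failure.

---

For every $N$, admissible or not, Algorithm 1 makes $O(N^6(N+\log(1/\varepsilon)))$ queries. In STEPS 1–3 we have $\sigma\le\rho$ and $\rho D=\tau^2$.

In Lemmas 7–10, Conditions (c1)–(c4) hold and $N$ is admissible. The symbol $O^*(t)$ denotes a scalar or vector of norm at most $aN^at$, where $a$ is an absolute constant. Since $\theta=2^{-N}$ decays faster than any power of $1/N$, the finitely many comparisons between scales made below hold for all $N\ge N_0$, where $N_0$ is an absolute constant. We assume $N\ge N_0$.

**Lemma 7.** *Each nonempty slab $S$ contains a point $X$ with the following property. In a run on $S$ from any $x^0\in H$, all trial points lie within $3\|x^0-X\|$ of $X$. The three points $x,y,z$ of the last step lie within $3\theta^4\|x^0-X\|+9N\rho$ of $X$.*

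**Proof.** For $y\in S$, the set

$$L(y)=\{w\in S:\ f(y,w)\le0,\ \ f(y,w)+\|w-y\|^2/N\le4N\rho^2\}$$

is closed, convex and bounded, and it contains $K(y)\cap S$. By (a3) and Lemma 1(ii), these sets have a common point $X$.

Take $w=X$ in (4). The first inequality defining $L(y)$ gives $\|z-X\|\le\|x-X\|$ and $\|y-X\|\le3\|x-X\|$. The second gives

$$\|z-X\|^2\le\|x-X\|^2-\tfrac12\|x-y\|^2-\frac{\|y-X\|^2}{2N^2}+2\rho^2\le\Big(1-\frac1{4N^2}\Big)\|x-X\|^2+2\rho^2 .$$

After $40N^3-1$ steps, the squared distance to $X$ is therefore at most $\theta^8\|x^0-X\|^2+8N^2\rho^2$. □

Consider now a round in which STEP 3 makes no cut. All the points $p_i'$ have witnesses. By convexity, so does each $p\in\{c,p_0,\dots,p_N\}$. A witness $w$ for such a $p$ lies in $S_p$ and within $2D$ of $\tilde m(p)$.

By (4), the distance to $w$ does not increase along the run from $\tilde m(p)$, so this run ends within $4D$ of $\tilde m(p)$. Lemma 7 then gives $\|\tilde m(p)-X\|=O^*(D)$, and the last step of the run lies within $O^*(\rho)$ of $X$. Using also (5), we obtain

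$$x_i-\tilde m(p_i)=O^*(D),\qquad\bar y-\tilde m(c)=O^*(D), \tag{6}$$

$$f(\bar y,w)\ge-O^*(\rho)\,(\|w-\bar y\|+\rho)\quad\forall w\in S_c. \tag{7}$$

The next lemma explains the choice of $h$. Seen from any distant point of the slab, a whole segment parallel to $h$ lies in directions of descent.

**Lemma 8.** *Suppose that STEP 3 makes no cut and that $h$ was chosen. Put $\beta=1/(20N^2)$. If $0\le t\le\beta$, $z\in S_c$ and $\|z-\bar y\|\ge3\delta$, then $f(z,\cdot)$ is negative at some point of the segment $[z,\bar y+th]$.*

**Proof.** Put $x=\bar y+th$ and $d=\|z-\bar y\|$.

**Case 1:** $\kappa\ge9N\delta^2$. Choose $w\in[x,z]$ with $\|w-\bar y\|=3\delta$. Convexity gives $f(\bar y,w)\ge3\kappa$ and $f(\bar y,x)\le\kappa+\delta^2$. By (a1),

$$f(x,w)\ge3\kappa-(\kappa+\delta^2)-N\delta^2-16N\delta^2>0 .$$

Hence $f(x,z)>0$ by convexity. Now (a2) gives $f(z,x)\le-4\delta^2/N+4N\rho^2<0$.

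**Case 2:** $\kappa<9N\delta^2$, so that $f(\bar y,\bar y+h)\le10N\delta^2$. By (7) and $\rho=\theta^3\delta$, no point of $S_c$ at distance at least $\delta$ from $\bar y$ belongs to $K(\bar y)$. This applies to $z$ and to $w=(\bar y+z)/2$. Therefore (a2) gives $f(z,\bar y)\le0$, and (a3) gives $w\in K(z)$. In particular,

$$f(z,w)\le-\frac{d^2}{4N}+4N\rho^2\le-\frac{d^2}{5N}.$$

For $0\le t'\le1$, (a1) gives

$$f(z,\bar y+t'h)\le f(z,\bar y)+10N\delta^2+Nd^2+N\delta^2\le3Nd^2 .$$

By convexity and the choice of $\beta$, the function $f(z,\cdot)$ is negative at

$$(1-\beta)w+\beta(\bar y+t'h)=z+\frac{1+\beta}2\Big(\bar y+\frac{2\beta t'}{1+\beta}h-z\Big).$$

It remains to take $t'=(1+\beta)t/(2\beta)\in[0,1]$. □

Write $U=\{q\in W:\|q-Pu^*\|\le\sigma\}$.

**Lemma 9.** *Suppose that STEP 3 makes no cut. Let $q\in U$, and let $c=\lambda q+\sum_i\lambda_ip_i$ be a convex combination. Then $\bar x=\lambda u^*+\sum_i\lambda_ix_i$ satisfies $\|\bar x-\bar y\|\le10\delta$.*

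**Proof.** We have $\bar x\in S_c$. If no $h$ was chosen, then $S_c$ lies within $\delta$ of $\bar y$, and we are done. Assume that $h$ was chosen and that $\|\bar x-\bar y\|>10\delta$. Put

$$V_i=\{w\in C:\ f(y,w)\le0\ \ \forall y\in Y_i\}.$$

We show that every $V_i$ is thin in the direction $h$, and then that one of them is not.

*Every $V_i$ is thin.* By Lemma 7, the set $Y_i$ lies within $O^*(\tau)$ of $x_i$, and the runs from $x_i\pm v$ end at points $x_i^\pm=x_i+O^*(\rho)$. Let $w\in V_i\cap S_{p_i}$ with $w-x_i=O^*(D)$. By (4), $\|x_i^\pm-w\|^2\le\|x_i\pm v-w\|^2$. Expanding both inequalities and using $\rho D=\tau^2$, we get

$$\langle v,w-x_i\rangle=O^*(\tau^2). \tag{8}$$

Let $w_i$ be a witness for $p_i'=2p_i-c$. If $z\in V_i\cap S_c$ and $\|z-\bar y\|\le7\delta$, then $w=(z+w_i)/2$ belongs to $V_i\cap S_{p_i}$. Moreover, $w-x_i=O^*(D)$ by (6), because $\tilde m$ is affine. Hence (8) shows that any two such points $z,z'$ satisfy

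$$\langle v,z-z'\rangle=O^*(\tau^2). \tag{9}$$

*Some $V_i$ is not thin.* The polytope $\Omega=\lambda u^*+\sum_i\lambda_i\operatorname{conv}Y_i$ lies in $S_c$ and within $O^*(\tau)$ of $\bar x$. Put $s=5\delta/\|\bar x-\bar y\|<1/2$ and

$$Z_t=(1-s)(\bar y+th)+s\,\Omega\subset S_c\qquad(0\le t\le\beta).$$

By Lemma 1(i), there is $z_t\in Z_t$ with $f(z_t,\cdot)\ge0$ on $Z_t$. We have

$$z_t=\bar y+(1-s)th+s(\bar x-\bar y)+O^*(\tau), \tag{10}$$

so $3\delta\le\|z_t-\bar y\|\le7\delta$.

We claim that $f(z_t,w)>0$ for every $w\in\Omega$. By Lemma 8, $f(z_t,\cdot)$ is negative at $z_t+\mu(\bar y+th-z_t)$ for some $\mu\in(0,1]$. If $f(z_t,w)\le0$, it is also nonpositive at $z_t+\mu(w-z_t)$. It is then negative at the combination of these two points with weights $1-s$ and $s$. This combination lies in $Z_t$, which is a contradiction.

Since $f(z_t,u^*)\le0$, there is an index $i(t)$ such that $f(z_t,y)>0$ for *all* $y\in Y_{i(t)}$. Indeed, otherwise we could pick $y_i\in Y_i$ with $f(z_t,y_i)\le0$ for each $i$, and $\lambda u^*+\sum_i\lambda_iy_i$ would violate the claim. Pseudomonotonicity, applied to the pairs $(z_t,y)$, now gives $z_t\in V_{i(t)}$.

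Among the $N+2$ values $t=k\beta/(N+1)$, $0\le k\le N+1$, two have the same index. Call them $t>t'$. By (9) and (10),

$$(1-s)(t-t')\,\tau\delta=O^*(\tau^2).$$

Thus $\delta=O^*(\tau)=O^*(\theta\delta)$, which is false for $N\ge N_0$. □

**Lemma 10.** *Algorithm 1 returns a point $y$ with $r(y)\le\varepsilon$ and $\|y\|\le\|u^*\|+\varepsilon$.*

**Proof.** Consider the property

$$U\subset E\quad\text{and}\quad\|Qu^*-m(q)\|\le D\quad\forall q\in U. \tag{11}$$

It holds initially by (a4). While it holds, $u^*$ is a witness for every $q\in U$. Hence cuts along $G$ preserve (11).

We check that halving also preserves (11). Let $q\in U\subset E$. The point $c-(q-c)/(8N^2)$ lies in $\operatorname{conv}\{p_i\}$. Hence there is a convex combination $c=\lambda q+\sum_i\lambda_ip_i$ with $\lambda=1/(8N^2+1)$. We also have $c=\sum_ip_i/(N+1)$. Lemma 9 applies to both combinations. Since $m^+$ is affine,

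$$\lambda\|Qu^*-m^+(q)\|=\Big\|Q\Big(\lambda u^*+\sum_i\lambda_ix_i-\frac1{N+1}\sum_ix_i\Big)\Big\|\le20\theta D .$$

Thus $\|Qu^*-m^+(q)\|\le D/2$.

There are at most $2\ln((N+1)/\sigma)$ halvings, and hence more than $10N^2\ln((N+1)/\sigma)$ cuts. By Lemma 2, the final ellipsoid has smaller volume than $U$. So (11) fails in some round, and the first failure must come from the second kind of cut in STEP 4.

In that round, some $q\in U$ satisfies

$$\|\tilde m(c)\|\le\|\tilde m(q)\|\le\|u^*\|+2D .$$

Moreover, $c$ has a witness, which lies within $2D$ of $x=\tilde m(c)$. By (4), the step from $x$ satisfies $\|x-y\|+\|x-z\|=O^*(D)$. By (5) and Lemma 4(i), $r(y)=O^*(D)$. Since $D\le\theta\varepsilon$, the recorded point $y$ has $r(y)\le\varepsilon$ and $\|y\|\le\|u^*\|+\varepsilon$. STEP 5 returns a point with the same two bounds. □

We now remove the need to know $N$.

---

**Algorithm 2** (no prior knowledge of constants)

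**STEP 0:** Choose a dense sequence $\{\xi_j\}_{j\ge0}$ in $C$ whose range is closed under rational convex combinations. Put $N=N_0$ and $j=0$.

**STEP 1:** Query $f$ at $\xi_j$, and put $\varepsilon_j=2^{-2^j}$.

**STEP 2:** If $N$ does not pass the test on $\{\xi_0,\dots,\xi_j\}$, or if Algorithm 1 with input $(N,\varepsilon_j)$ fails, double $N$ and repeat STEP 2.

**STEP 3:** Output the returned point as $u_j$. Set $j:=j+1$ and go to STEP 1.

---

**Theorem 1.** *Let (c1)–(c4) hold and let $Ep(f,C)\ne\emptyset$. For every $\varepsilon\in(0,1/2]$, Algorithm 2 outputs a point with residual at most $\varepsilon$ within*

$$O\big(N_f^{\,7}\log(1/\varepsilon)\big)$$

*queries, where the implied constant is absolute. Moreover, $\{u_j\}$ converges strongly to the minimum-norm solution $u^*$.*

**Proof.** By Lemmas 6 and 10, a value $N\ge\max\{N_0,N_f\}$ is never doubled. Hence $N$ eventually stays at some $\bar N\le2\max\{N_0,N_f\}$.

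Up to the output $u_j$, Algorithm 1 succeeds once for each index $i\le j$ and fails at most once for each value of $N$. The number of queries is therefore $O(\bar N^72^j)$. Also, $r(u_j)\le\varepsilon_j$ by STEP 5. The first $j$ with $\varepsilon_j\le\varepsilon$ satisfies $2^j\le2\log_2(1/\varepsilon)$, which proves the bound.

Since $\|u_j\|\le\bar N+\varepsilon_j$, Lemma 5 provides a solution of norm at most $\bar N$. So $\bar N$ satisfies (a4). It passes the test on $\{\xi_j\}_{j\ge0}$, so it is admissible by Lemma 6. Lemma 10 now gives $\|u_j\|\le\|u^*\|+\varepsilon_j$ for all large $j$.

By Lemma 5, every subsequence of $\{u_j\}$ has a further subsequence that converges strongly to a solution of norm at most $\|u^*\|$. This solution is $u^*$. □

**Remark 1.** The rate concerns the residual; no rate is claimed for $\|u_j-u^*\|$. Theorem 1 also gives no bound on arithmetic work. The choice of $h$ needs no query, but it is a nonconvex problem, while all the other subproblems are convex. For $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, one may simply take $h=\delta e_{N+1}$. Indeed, (7) at $w=\bar y-h$ gives $f(\bar y,\bar y+h)\le10N\delta^2$, which is all that Case 2 of Lemma 8 requires.

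Lemma 9 applies pseudomonotonicity to pairs of points neither of which need be a solution. The next theorem shows that (M) cannot serve instead.

**Theorem 2.** *Consider any deterministic method that chooses $x_{n+1}\in H$ from the values $F(x_1),\dots,F(x_n)$. There is a $3$-Lipschitz operator $F:H\to H$ with a unique zero $u^*$, $\|u^*\|\le2$, such that, for all $x,y\in H$,*

$$\langle F(x),x-u^*\rangle\ge0,\qquad\langle F(x)-F(y),x-y\rangle\ge\tfrac14\|x-y\|^2-6\langle x-y,e_1\rangle^2, \tag{12}$$

*and, with an absolute constant $a$,*

$$\|F(x_n)\|\ge\exp\big(-a\sqrt{n\ln n}\big)\qquad\forall n\ge2 .$$

Here $f(x,y)=\langle F(x),y-x\rangle$ satisfies (c2)–(c4) and (M) on $C=H$, and $r(x)=\|F(x)\|$. Outputs of the method are counted among its queries.

**Proof.** *The operators.* Write $x=(p,q)$ with $p=\langle x,e_1\rangle$ and $q\perp e_1$. For $t\ge1$, put

$$k_t=\lceil t\ln(t+1)\rceil,\qquad d_1=1,\qquad d_{t+1}=\frac{d_t}{3(k_t+1)},\qquad\lambda_t=\frac{2^{-t}d_t}6 .$$

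The construction depends on orthonormal vectors $g_{t,s}\perp e_1$, $1\le s\le k_t$, and on numbers $b_t$ with $b_1=0$ and $|b_{t+1}-b_t|\le d_t-3d_{t+1}$. They are chosen at the end of the proof.

Let $q_t$ be the component of $q$ in the block $\operatorname{span}\{g_{t,1},\dots,g_{t,k_t}\}$. Let $R$ send $g_{t,s}$ to $g_{t,s+1}$ for $s<k_t$, and let it vanish on each $g_{t,k_t}$ and on the orthogonal complement of the blocks. Then $M=I-R/2$ satisfies $\|M\|\le3/2$ and $\langle Mq,q\rangle\ge\|q\|^2/2$.

With $\operatorname{cl}(s)=\min\{1,[s]_+\}$, define

$$\psi_t(p)=\operatorname{cl}\Big(3-\frac{|p-b_t|}{d_t}\Big),\qquad\omega_t(p)=\operatorname{sign}(p-b_t)\operatorname{cl}\Big(\frac{|p-b_t|}{d_t}-1\Big).$$

Put $\nu_1=1$ and $\nu_t(q)=\|q_t\|+|\langle q,g_{t-1,k_{t-1}}\rangle|$ for $t\ge2$. Let $F=(F_1,F_2)$, where

$$F_1=\sum_t2^{-t}\omega_t(p)\min\{d_t,\nu_t(q)\},\qquad F_2=Mq-\sum_t\lambda_t\psi_t(p)g_{t,1}.$$

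Increments satisfy $|\Delta F_1|\le|\Delta p|+2\|\Delta q\|$ and $\|\Delta F_2-M\Delta q\|\le|\Delta p|/6$. Hence $F$ is $3$-Lipschitz, and

$$\langle\Delta F,\Delta x\rangle\ge\tfrac12\|\Delta q\|^2-\tfrac{13}6|\Delta p|\,\|\Delta q\|-|\Delta p|^2\ge\tfrac14\|\Delta x\|^2-6|\Delta p|^2 .$$

*The Minty inequality.* Put $p^*=\lim b_t$, $q_t^*=\lambda_t\sum_s2^{1-s}g_{t,s}$ and $u^*=(p^*,\sum_tq_t^*)$. Then $|p^*-b_t|\le d_t$, $Mq_t^*=\lambda_tg_{t,1}$ and $\|q_t^*\|\le\frac43\lambda_t$. So $F(u^*)=0$ and $\|u^*\|\le2$.

Every nonzero term of $F_1$ has the sign of $p-p^*$. The part of $q$ outside the blocks contributes a nonnegative amount to $\langle F(x),x-u^*\rangle$. Block $t$ contributes

$$\Gamma_t=\langle Mq_t-\lambda_t\psi_t(p)g_{t,1},\,q_t-q_t^*\rangle .$$

If $\psi_t(p)=1$, then $\Gamma_t=\langle M(q_t-q_t^*),q_t-q_t^*\rangle\ge0$. Otherwise $|p-b_t|>2d_t$, and since $d_t\ge6\lambda_t$,

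$$\Gamma_t\ge\tfrac12\|q_t\|^2-3\lambda_t\|q_t\|\ge-3\lambda_t\min\{d_t,\|q_t\|\}.$$

In this case, term $t$ of $F_1\cdot(p-p^*)$ is at least $6\lambda_t\min\{d_t,\|q_t\|\}$. Summing over $t$ completes the proof of (12).

*Points with small residual.* Put $\eta_T=2^{-T-k_T-1}\lambda_T$. We claim that $\|F(x)\|<\eta_T$ implies

$$|p-b_t|\le2d_t\quad\text{and}\quad\langle q,g_{t,k_t}\rangle\ge2^{-k_t}\lambda_t\qquad(1\le t\le T). \tag{13}$$

Assume (13) for the indices below $t$. If $|p-b_t|>2d_t$, then $|F_1|\ge2^{-t}\min\{d_t,\nu_t(q)\}>\eta_T$, which is excluded. So $\psi_t(p)=1$, and

$$\|q_t-q_t^*\|\le2\|M(q_t-q_t^*)\|\le2\eta_T\le2^{-k_t}\lambda_t .$$

Since $\langle q_t^*,g_{t,k_t}\rangle=2^{1-k_t}\lambda_t$, the claim follows by induction. In particular, every zero of $F$ has $p=p^*$, and hence equals $u^*$.

*The adversary.* Divide the queries into consecutive groups of sizes $k_1,k_2,\dots$. On receiving query $s$ of group $t$, choose $g_{t,s}$ orthogonal to $e_1$, to the vectors already chosen, and to all queries so far, including the current one.

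At the end of group $t$, split $[b_t-d_t,b_t+d_t]$ into $k_t+1$ equal intervals, each of length $6d_{t+1}$. The interior of one of them contains no first coordinate of a query of this group. Let $b_{t+1}$ be its midpoint. By induction, this interior contains no first coordinate of an earlier query either.

At a query of group $t$, we thus have $\psi_{t'}(p)=\nu_{t'}(q)=0$ for all $t'>t$, and $Rq$ involves only vectors already chosen. So each answer is independent of the later choices, and the construction defines a single operator $F$.

If $x_n$ belongs to group $T$, then $x_n\perp g_{T,k_T}$, so $\|F(x_n)\|\ge\eta_T$ by (13). Now $\ln(1/\eta_T)=O(T\ln(T+1))$, while $n\ge T$ and $T^2\ln(T+1)=O(n)$. Hence $\ln(1/\eta_T)=O(\sqrt{n\ln n})$. □

**Remark 2.** The order $\log(1/\varepsilon)$ in Theorem 1 is optimal for deterministic methods. With a single infinite block $g_1,g_2,\dots$, the same adversary produces a strongly monotone operator $F(q)=Mq-g_1$ with $\|F(x_n)\|\ge2^{-n}$.

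**Remark 3.** For its class of operators, Theorem 2 is sharp up to the factor $\log\log(1/\varepsilon)$. For $|p|\le2$, the operator $F(x)+6(\langle x,e_1\rangle-p)e_1$ is Lipschitz and strongly monotone. Its zero $X$ can therefore be approximated to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ queries. We have $F(X)=be_1$ for a scalar $b$, and (12) gives $b(p-p^*)\ge b^2/6$. Bisection in $p$ then reaches residual $O(\varepsilon)$ with $O(\log^2(1/\varepsilon))$ queries.

## 4. Applications to Solve Fixed-Point Problems

For $T:C\to C$, put $f(x,y)=\langle x-Tx,y-x\rangle$. Then $Ep(f,C)=\operatorname{Fix}(T)$ and $r(u)=\|u-Tu\|$. We assume the following.

**(c1\*)** $I-T$ is pseudomonotone. This holds for every pseudocontraction, and in particular for strict pseudocontractions and nonexpansive mappings.

**(c2\*)** $T=T_0+J\Phi$, where $T_0:C\to H$ is Lipschitz with constant $k<1$, $\Phi:C\to H$ is Lipschitz with some constant $\ell$, and $J$ is compact and linear.

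**Corollary 1.** *Let (c1\*) and (c2\*) hold and let $\operatorname{Fix}(T)\neq\emptyset$. Algorithm 2 finds $u\in C$ with $\|u-Tu\|\le\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of $T$, with a constant depending on the problem. Its outputs converge strongly to the fixed point of least norm. The decomposition of $T$ need not be known.*

**Proof.** Conditions (c1)–(c3) are immediate. With $d=x-y$,

$$\langle J(\Phi x-\Phi y),d\rangle\le\ell\|d\|\,\|J^*d\|\le\frac{1-k}2\|d\|^2+\frac{\ell^2}{2(1-k)}\|J^*d\|^2 .$$

This gives (2) with $\gamma=(1-k)/2$, so Theorem 1 applies. □

## 5. Applications to Solve Variational-Inequality Problems

For $\mathcal L:C\to H$, we seek $u\in C$ such that $\langle\mathcal L(u),y-u\rangle\ge0$ for all $y\in C$. We assume the following.

**(L1)** The problem has a solution.

**(L2)** $\mathcal L$ is Lipschitz continuous on $C$.

**(L3)** For some $\gamma>0$, some compact linear operator $B$ and all $x,y\in C$,
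$$\langle\mathcal L(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\mathcal L(y),y-x\rangle\ge\big[\gamma\|x-y\|^2-\|B(x-y)\|^2\big]_+ .$$

**Corollary 2.** *Under (L1)–(L3), Algorithm 2 finds $u\in C$ with $\|u-\operatorname{proj}_C(u-\mathcal L(u))\|\le\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of $\mathcal L$, with a constant depending on the problem. Its outputs converge strongly to the solution of least norm.*

**Proof.** Take $f(x,y)=\langle\mathcal L(x),y-x\rangle$. Condition (L2) gives (c2) and (c3), and (L3) is the conjunction of (c1) and (c4). □

Neither corollary needs the weak continuity hypotheses used in [6].

## 6. Illustrations

**Example 1.** On a closed convex subset of $L^2[0,1]$, consider the Hammerstein operator

$$\mathcal L(u)(t)=u(t)-\int_0^1k(t,s)\,\varphi(u(s))\,ds+g(t),$$

with $k$ and $g$ square integrable and $\varphi$ Lipschitz. The second test problem of [6] has this form. The estimate in Corollary 1 gives (c4), with no smallness condition on $k$ or $\varphi$. So Theorem 1 applies whenever the problem is solvable and pseudomonotone.

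**Example 2.** On the unit ball of $\ell^2$, let

$$\mathcal L(u)=(2-\|u\|^2)\,(u_1^3,u_2,u_3,\dots).$$

This Lipschitz operator is a monotone operator multiplied by a factor in $[1,2]$. It satisfies (L3) with $\gamma=1$ and $Bu=u_1e_1$, and its only solution is $0$.

The function $t(2-t^2)$ decreases near $t=1$. Hence monotonicity fails by the same amount along every axis $e_j$, $j\ge2$, and (2) fails for every compact $B$. The residual at $te_1$ has order $t^3$, so there is no Lipschitzian error bound.

Started at $e_1/2$ with a small step $\chi$, method (1) produces points $t_ne_1$ with $t_{n+1}=t_n-(2\chi+o(1))t_n^3$. It therefore needs order $\varepsilon^{-2/3}$ queries, whereas Algorithm 2 needs $O(\log(1/\varepsilon))$.

## 7. Conclusions

Under (c1)–(c4), a solvable equilibrium problem can be solved to residual $\varepsilon$ with the optimal order $\log(1/\varepsilon)$ of queries. No constants need to be known, and the outputs converge strongly to the minimum-norm solution. With the Minty condition in place of (c1), no deterministic method attains this order. Pseudomonotonicity between points that are not solutions therefore has a provable computational value.

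The method is not proposed as a practical solver. It remains open whether the same rate can be reached on a general set $C$ using convex subproblems alone.
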